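# The Square Root Matters: Consistency of Sigma-Point Moment Matching for Static Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Assumed Parameter Filter can update its Gaussian parameter density by weighting $2d$ unscented points with the likelihood. The points come from a square root of the covariance, and the choice of root is left open. We show that this choice decides consistency, even in Bayesian linear regression. (a) For $d\le2$, every root recovers the exact posterior asymptotically. (b) For $d\ge3$, the Cholesky, spectral and symmetric roots fail with positive probability from every Gaussian prior. With vague priors, the last two can fail with probability tending to one. (c) A randomly rotated root succeeds in every dimension. We find the exact error level at which failure becomes possible. We also show that a spherical cubature rule needs $\Theta(d^2)$ nodes to be consistent for every root.

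## 1 Introduction

Assumed density filtering (ADF) learns a static parameter online by matching moments after each observation. In the Assumed Parameter Filter (APF) of Erol, Wu, Li and Russell [1], every particle runs such an update. They argue that Gaussian ADF approaches the true posterior in KL divergence. For the moment integrals they offer the $2d$ points $\mu\pm(\sqrt{d\Sigma})_j$ [1, §2.3].

Every square root of $\Sigma$ gives points with the correct moments up to order three, and the error of one step vanishes as $\Sigma$ shrinks. We ask whether the root can nevertheless change what the filter learns.

**Regression model:** To isolate the effect of quadrature, we use a model in which exact moment matching makes no error. Let $\theta^\star\in\mathbb R^d$ and
$$x_t\sim\mathcal N(0,I_d),\qquad \varepsilon_t\sim\mathcal N(0,\kappa),\qquad y_t=x_t^T\theta^\star+\varepsilon_t,$$
with all $x_t,\varepsilon_t$ independent. The filter observes $(x_t,y_t)$. It uses a prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$ and the likelihood $s_t(\theta)=\exp\{-(y_t-x_t^T\theta)^2/2\}$. We allow any $\kappa\ge1$, with $\kappa=1$ the well-specified case. The exact posterior for this prior and likelihood is denoted $p_t=\mathcal N(\hat\mu_t,\hat\Sigma_t)$.

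Nothing is hidden, so APF particles that use the same roots carry the same density. Our results therefore hold for any number of particles.

**Existing analyses:** Likelihood-weighted quadrature appears in [2, 3], and the $2d$ points are those of [4, 5]. The asymptotic arguments for ADF in [6, 1] use exact integrals. So does the online Bernstein–von Mises theorem of [7], which treats variational updates on mini-batches.

The stability theory of [8] covers sigma-point filters, but with linear measurements assimilated by the Kalman formula. Likewise, the unscented Kalman filter is exact on our model and is not affected by our results. The likelihood-weighted update differs from it in needing only evaluations of $s_t$.

The decomposition and the orientation of sigma points are known to affect accuracy [9, 10]. Random rotation is also an existing device, used in stochastic integration rules [11] and the filters built on them [12, 13]. We know of no earlier proof that standard roots destroy consistency, or that one random rotation per observation restores it.

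## 2 The Sigma-Point Update

A *rule* is a random vector $Z$ that takes values $z_1,\dots,z_M$ with probabilities $\omega_i>0$. We require that $Z$ and $-Z$ have the same law, that $\mathbb E ZZ^T=I$, and that $|Z|^2=d$. The *unscented rule* is uniform on $\pm\sqrt d\,u_j$, where $u_1,\dots,u_d$ is the standard basis. Alg. 1 produces the densities $q_t=\mathcal N(\mu_t,\Sigma_t)$.

> **Algorithm 1: Sigma-point Update**
>
> **Input:** $\mu,\Sigma$ and a likelihood $s$  **Output:** $\mu',\Sigma'$
>
> choose a root $S$ with $SS^T=\Sigma$, without looking at $s$;
>
> $\theta_i\leftarrow\mu+Sz_i$, and $w_i\propto\omega_i s(\theta_i)$ with $\sum_iw_i=1$;
>
> $m\leftarrow\sum_iw_iz_i$,  $Q\leftarrow\sum_iw_iz_iz_i^T$,  $W\leftarrow Q-mm^T$;
>
> $\mu'\leftarrow\mu+Sm$,  $\Sigma'\leftarrow SWS^T$.

### 2.1 Roots and fourth moments

The root may depend measurably on the past. The three *standard roots* are the lower triangular Cholesky factor, the symmetric root $\Sigma^{1/2}$, and the spectral root, whose columns are scaled eigenvectors in decreasing order of length. A *randomized root* is any root multiplied on the right by a fresh Haar orthogonal matrix at each step.

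Write $\langle B,B'\rangle=\operatorname{tr}(BB')$ for symmetric matrices, $|\cdot|$ for Euclidean and Frobenius norms, and $B^\circ$ for the traceless part of $B$. The fourth moments of a rule define
$$\mathcal T(B)=\tfrac12\mathbb E\big[(ZZ^T-I)\,Z^TBZ\big],\qquad \nu=\|\mathcal T\|.$$
This operator is self-adjoint, with $\mathcal T(I)=0$ and $\langle B,\mathcal T(B)\rangle=\frac12\operatorname{Var}(Z^TBZ)$. Since $\mathbb E(Z^TBZ)^2\le d\,\mathbb E|BZ|^2=d|B|^2$, we have $\nu\le d/2$.

We call a rule *isotropic* if its fourth moments are those of the uniform law on the sphere of radius $\sqrt d$. In that case $\mathcal T(B)=\frac d{d+2}B^\circ$.

### 2.2 Asymptotic performance

The filter's behavior is governed by its mean squared prediction error $\tau_t$ and a critical level $\tau_c$:
$$\tau_t=\kappa+|\mu_t-\theta^\star|^2,\qquad \tau_c=\begin{cases}\nu/(\nu-1),&\nu>1,\\ \infty,&\nu\le1.\end{cases}$$

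**Theorem 1.** *Fix any rule, roots, prior and $\theta^\star$.*

*(a) Almost surely, $\mu_t\to\theta^\star$ or $\limsup_t\tau_t\ge\tau_c$.*

*(b) If $d\le2$, or the rule is isotropic, or the root is randomized, then $\mu_t\to\theta^\star$ almost surely.*

*(c) Let $\kappa=1$. Almost surely on $\{\mu_t\to\theta^\star\}$, we have $D_{\rm KL}(p_t\|q_t)=O(t^{-1+\eta})$ for every $\eta>0$.*

Appendix B contains the proof. No projection, covariance inflation or warm start is needed.

### 2.3 Special cases: the unscented rule and other small rules

**Unscented rule:** Here $\mathcal T(B)=\frac12(d\operatorname{diag}B-(\operatorname{tr}B)I)$. For $d\ge3$ this gives the largest possible value $\nu=d/2$, and $\tau_c=d/(d-2)$.

**Theorem 2.** *Use the unscented rule with a standard root and $d\ge3$. Fix any prior and $\theta^\star$.*

*(a) For every $\beta>0$, with positive probability,*
$$\liminf_t|\mu_t-\theta^\star|\ge\beta\qquad\text{and}\qquad D_{\rm KL}(p_t\|q_t)\to\infty .$$

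*(b) The level $\tau_c$ is exact. If $\kappa\le\tau_c$ and $\eta>0$, then with positive probability*
$$\tau_c<\liminf_t\tau_t\le\limsup_t\tau_t<\tau_c+\eta.$$

Thus, in the well-specified model, the error can persist just above $\sqrt{2/(d-2)}$ and at no smaller level. The proof is in Appendices C and D.

The intuition is a feedback loop. The update keeps $\operatorname{tr}Q=d$, so the $d$ pairs of points compete for a fixed total weight. When $\tau>\tau_c$, the widest pair gains on the others, and their variances decay too fast for the mean to move in their directions. The error left in those directions keeps $\tau$ above $\tau_c$.

**Other rules:** No rule of comparable size is safe for every root.

**Theorem 3.** *Let $\kappa=1$.*

*(a) For every rule with $M\le2d^2/3$ nodes there is a fixed orthogonal matrix $U$ with the following property. If the root is the spectral root times $U$, then for every prior and $\theta^\star$, with positive probability, $\liminf_t|\mu_t-\theta^\star|>0$ and $D_{\rm KL}(p_t\|q_t)\to\infty$.*

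*(b) There is a rule with $M\le8d^2+2d$ nodes for which $D_{\rm KL}(p_t\|q_t)\to0$ almost surely, whichever roots are used.*

Consistency for every root therefore costs $\Theta(d^2)$ likelihood evaluations per step, while a randomized root needs $2d$. The proof is in Appendix D.

**Scope:** The positive results are proved only for the regression model. Rules with nodes of unequal length, such as the unscented rule with a central point, are not covered.

## 3 Examples

Both examples are analytic and use the unscented rule.

### 3.1 One exponential tilt

Let $\Sigma$ and $S$ be diagonal and $s(\theta)=\exp(g\,u_1^T\theta)$. Exact moment matching leaves $\Sigma$ unchanged. With $c=\cosh(g\sqrt{d\Sigma_{11}})$, Alg. 1 multiplies each ratio $\Sigma_{11}/\Sigma_{jj}$, $j\ge2$, by
$$1+\frac{(d-2)(c-1)}{d-1+c}.$$
The shape of $\Sigma$ is preserved for $d=2$. From $d=3$ on, it is stretched along the tilted axis.

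### 3.2 A vague prior

Theorem 2 does not say how likely failure is. A common default prior can make it nearly certain.

**Theorem 4.** *Let $d\ge3$, $\Sigma_0=\sigma^2I$ and $S_0=\sigma I$. Put $\beta=\min_i\big(\sum_{j\ne i}(\theta^\star_j-\mu_{0,j})^2\big)^{1/2}$, and suppose that $\beta>0$ and $\kappa+\beta^2>d/(d-2)$. For every $\delta>0$, as $\sigma\to\infty$,*
$$\mathbb P\big(\liminf_t|\mu_t-\theta^\star|\ge\beta-\delta\big)\to1$$
*for the spectral and symmetric roots. For the Cholesky root, the lower limit of this probability is at least $1/d$.*

For instance, take $d=4$, $\kappa=1$, $\mu_0=0$ and $\theta^\star=(1,1,1,1)$. With the symmetric root and large $\sigma$, the error is very likely to remain above $1.7$ in the long run. Theorem 4 is proved in Appendix D.

# Appendix

## A One-step estimates

A *state* is a triple $(\mu,\Sigma,S)$. Primes denote updated values and $\Delta$ denotes an increment. In one-step formulas, $\mathbb E$ conditions on the past, including $S$. Unless stated otherwise, constants $c,C>0$ depend only on $d$, $\kappa$ and the rule. Set
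$$e=\theta^\star-\mu,\quad A=\operatorname{tr}\Sigma,\quad \Lambda=\tau A,\quad G=S^TS,\quad f=S^Te.$$
For the next observation, set
$$r=x^Te+\varepsilon,\quad p=S^Tx,\quad \zeta=1+|x|^2+\varepsilon^2,\quad \xi=\Lambda\zeta^2 .$$
Then $\operatorname{tr}G=A\le\Lambda\le\xi$, $|f|^2\le\Lambda$, $(1+r^2)|p|^2\le\xi$ and $\mathbb E\xi^k\le C_k\Lambda^k$. Finally, put
$$\Gamma=-\tau G-2ff^T+\mathcal T\big((\tau-1)G+2ff^T\big).\tag{1}$$

**Lemma 1.** *For every state and observation,*
$$m=rp+O(\xi^{3/2}),\qquad W=I-r^2pp^T+(r^2-1)\mathcal T(pp^T)+O(\xi^2),\tag{2}$$
$$|m|^2+|Q-I|+|W-I|\le C\xi,\qquad \exp(-C\xi)I\preceq W\preceq\min\{d,\exp(C\xi)\}I.\tag{3}$$
*If $B\succeq0$ has trace one and is determined by the state, then $\mathbb E\log\langle B,W\rangle=\langle B,\Gamma\rangle+O(\Lambda^2)$. The increments of $\tau$, $\log A$ and $\log\det\Sigma$ are $O(\xi)$. Up to errors $O(\Lambda^2)$, their means are*
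$$\mathbb E\Delta\tau=-2|f|^2,\qquad \mathbb E\Delta\log A=\langle G,\Gamma\rangle/A,\qquad \mathbb E\Delta\log\det\Sigma=-\Lambda-2|f|^2.\tag{4}$$

*Proof.* We have $w_i\propto\omega_i\exp\{rp^Tz_i-(p^Tz_i)^2/2\}$. For $\xi\le1$, the exponential equals
$$1+rp^Tz_i+\tfrac12(r^2-1)(p^Tz_i)^2$$
plus a remainder whose odd part in $z_i$ is $O(\xi^{3/2})$ and whose even part is $O(\xi^2)$. Symmetry of the rule gives (2) and (3) for small $\xi$. For $\xi$ bounded below, they follow from $\operatorname{tr}Q=d$ and $W\succeq\min_i(w_i/\omega_i)I$. So far we have used only $(1+r^2)|p|^2\le\xi$.

Gaussian moments give $\mathbb E[rp]=f$, $\mathbb E[pp^T]=G$ and $\mathbb E[r^2pp^T]=\tau G+2ff^T$. Hence $\mathbb EW=I+\Gamma+O(\Lambda^2)$. By (3),
$$\log\langle B,W\rangle=\langle B,W-I\rangle+O(\xi^2),\qquad \log\det W=\operatorname{tr}(W-I)+O(\xi^2).$$
The remaining claims follow from $A'=\langle G,W\rangle$, $\Delta\tau=-2f^Tm+|Sm|^2$ and $\operatorname{tr}\mathcal T(\cdot)=0$. ∎

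Since $\nu\le d/2$, (1) implies
$$\langle G,\Gamma\rangle\le-\tau|G|^2+(\tau-1)\langle G,\mathcal T(G)\rangle+dA|f|^2.\tag{5}$$
Now $|G|^2=A^2/d+|G^\circ|^2$ and $\langle G,\mathcal T(G)\rangle\le\nu|G^\circ|^2$. Therefore
$$\langle G,\Gamma\rangle\le-\tau A^2/d+dA|f|^2\qquad\text{when }\tau\le\tau_c.\tag{6}$$

These expansions are informative only for small $\Lambda$. The next lemma handles large $\Lambda$.

**Lemma 2.** *(i) For each $\lambda>0$, $\mathbb P(\Lambda'\le\lambda)$ is bounded away from zero over all states. (ii) As $\Lambda\to\infty$, $A'/A\to0$ in probability, uniformly over states.*

*Proof.* Let $g=(x,\varepsilon/\sqrt\kappa)$, a standard normal vector, and let $r_i=y-x^T\theta_i$. The linear forms $r_i$, $r_i-r_j$ and $(r_i+r_j)/2$ in $g$ have variances
$$\tau_{(i)}=\kappa+|\theta^\star-\theta_i|^2,\qquad l_{ij}^2=|\theta_i-\theta_j|^2,\qquad \tau_{(ij)}=\kappa+|\theta^\star-(\theta_i+\theta_j)/2|^2.$$
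Let $E_\eta$ be the event that each form has absolute value at least $\eta|g|$ times its standard deviation. This event is independent of $|g|$ and has probability at least $1-C\eta$. Since $w_iw_j\le C\exp(-|r_i^2-r_j^2|/2)$, on $E_\eta$ we have
$$A'=\sum_{i<j}w_iw_jl_{ij}^2\le C\sum_{i<j}l_{ij}^2\exp\big(-\eta^2|g|^2l_{ij}\sqrt{\tau_{(ij)}}\big).\tag{7}$$

(i) Fix $\eta$ with $\mathbb P(E_\eta)\ge1/2$. The form of the weights gives $\sum_iw_ir_i^2\le\min_ir_i^2+C$. So on $E_\eta\cap\{|g|\ge1\}$,
$$\tau'\le\sum_iw_i\tau_{(i)}\le\frac{\min_ir_i^2+C}{\eta^2|g|^2}\le C\min_k\tau_{(k)}\le C\big(\tau_{(ij)}+l_{ij}^2\big)\quad\text{for all }i<j.$$
With (7), this gives $\Lambda'\le C\sup_{s\ge0}(s^2+s^4)\exp(-\eta^2|g|^2s)$. The right side is at most $\lambda$ once $|g|$ exceeds a constant.

(ii) We have $\tau\le2\tau_{(ij)}+2dA$, so $\Lambda\le2A\tau_{(ij)}+2d(A\tau_{(ij)})^2$. Thus $A\tau_{(ij)}\to\infty$. In (7), the pairs with $l_{ij}^2\le\delta A$ contribute at most $C\delta A$. The others contribute $o(A)$ in probability, because $l_{ij}^2\le4dA$. Now let $\delta,\eta\to0$. ∎

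**Lemma 3.** *Let $\mathcal U$ be a set of states and $c_0>0$. Suppose that one of the following holds throughout $\mathcal U$:*

*(i) $\langle G,\Gamma\rangle\le-c_0\tau A^2$;*

*(ii) $\tau$ is bounded and $\langle G,\Gamma\rangle\le-c_0\tau A^2+dA|f|^2$.*

*Let $T$ be the first time outside $\mathcal U$. For each $\delta>0$ there is $\lambda>0$ such that, if $\Lambda_0\le\lambda$, then with probability at least $1-\delta$,*
$$\sum_{t<T}\Lambda_t^2\le\delta\qquad\text{and}\qquad\sup_{t\le T}\tau_t\le\tau_0+\delta.$$

*Proof.* Constants may depend on $\mathcal U$ and $c_0$. Take $V=\Lambda$ in case (i) and $V=A\exp(d\tau/2)$ in case (ii), so that $V\asymp\Lambda$ on $\mathcal U$. By (4) and $\Delta\log\tau\le\Delta\tau/\tau$,
$$\mathbb E\Delta\log V\le-c_0\Lambda+O(\Lambda^2).$$
For $\Lambda\le1$, the increment $\Delta\log V$ is $O(\xi)$ and is bounded above. Hence there is $\lambda_0>0$ such that $\mathbb EV'\le V-c\Lambda^2$ on $\mathcal U\cap\{\Lambda\le\lambda_0\}$.

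Let $T'$ be the exit time from this smaller set. Optional stopping gives $\mathbb P(T'<T)\le C\lambda/\lambda_0$ and $\mathbb E\sum_{t<T'}\Lambda_t^2\le C\lambda$. The conditional mean and variance of $\Delta\tau$ are at most $C\Lambda^2$. Markov's and Doob's inequalities finish the proof. ∎

## B Proof of Theorem 1

We use the fact that a martingale converges almost surely on the event where its conditional variances are summable.

**Step 1: $\Lambda_t$ is square summable.** Let $\mathcal U$ satisfy Lemma 3, and fix $n$. Consider the event that the filter is outside $\mathcal U$ at some time after $n$, or that $\sum_t\Lambda_t^2<\infty$. By Lemmas 2(i) and 3, its conditional probability is at least a fixed positive constant at every time after $n$. By Lévy's zero–one law, it has probability one. So $\sum_t\Lambda_t^2<\infty$ almost surely on the event that the filter eventually stays in $\mathcal U$.

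For part (a), use (6) and $\mathcal U=\{\tau\le\bar\tau\}$ with rational $\bar\tau<\tau_c$. This covers the event $\{\limsup\tau_t<\tau_c\}$. For part (b), we check condition (i) of Lemma 3 on all states.

*Isotropic rules.* Put $B=(\tau-1)G+2ff^T\succeq0$. Then
$$\Gamma=-G-\frac{2B+(\operatorname{tr}B)I}{d+2},\qquad\text{so}\qquad\langle G,\Gamma\rangle\le-\frac{\tau A^2}{d+2}.$$

*Randomized roots.* Regard the Haar matrix as rotating the rule, and as drawn together with the observation. All bounds in Appendix A are uniform over rotations. In the conditional means, $\mathcal T$ is replaced by its average over rotations, which is the isotropic operator. The previous case applies.

*Dimension $d\le2$.* For $d=1$ we have $\mathcal T=0$. For $d=2$ we have $\nu\le1$. Given unit vectors $g,h$, the matrix $B=(gh^T+hg^T)/2$ has $|B^\circ|^2=1/2$. Thus
$$2\langle gg^T,\mathcal T(hh^T)\rangle=\mathbb E(Z^TBZ)^2-1\le(g^Th)^2+2|B^\circ|^2-1=(g^Th)^2.$$
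By linearity, $\langle G,\mathcal T(ff^T)\rangle\le\langle G,ff^T\rangle$. So (6) holds without its last term.

In all three cases the operator in the conditional means has norm at most one, so (6) holds at every state.

**Step 2: the mean converges.** Work on the event where $\sum\Lambda_t^2<\infty$ and (6) eventually holds. The martingale parts of $\tau_t$, $\log A_t$ and $\log\det\Sigma_t$ converge, and the errors in (4) are summable. Since $\tau_t\ge0$, it follows that $\sum|f_t|^2<\infty$ and that $\tau_t$ converges.

By (4) and (6), eventually
$$\mathbb E\Delta\big(\log A-d^{-1}\log\det\Sigma\big)\le C|f|^2+C\Lambda^2.$$
So $A_t^d/\det\Sigma_t$ is bounded, and hence so is the condition number of $\Sigma_t$.

As $A_t\to0$, we have $\log\det\Sigma_t\to-\infty$. Then (4) forces $\sum A_t=\infty$. But $\sum A_t|e_t|^2<\infty$, because $|f_t|^2=e_t^T\Sigma_te_t$. Since $|e_t|$ converges, its limit is zero. This proves (a) and (b).

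**Step 3: the rate.** Let $\kappa=1$ and work on $\{e_t\to0\}$. There $\tau_t\to1<\tau_c$, so Steps 1 and 2 apply. Constants may now be random, and $\tilde O(t^a)$ means $O(t^{a+\eta})$ for every $\eta>0$.

We have $\zeta_t=\tilde O(1)$. Also $\xi_t\to0$, because the conditional means of $\xi_t^2$ are summable. By Kronecker's lemma, a martingale with conditional variances $\tilde O(t^{2a-1})$, $a\ge0$, is $\tilde O(t^a)$.

Put $P=\Sigma^{-1}$ and $\hat P=\hat\Sigma^{-1}$. Then $\Delta\hat P=xx^T$ and $\hat P_t/t\to I$. Inverting (2) gives, eventually,
$$\Delta P=xx^T+(r^2-1)N+O(A\zeta^4),\qquad N=xx^T-S^{-T}\mathcal T(pp^T)S^{-1}.\tag{8}$$
The bounded condition number gives $|N|=O(|x|^2)$. The term $(r^2-1)N$ has bounded conditional variance, and its conditional mean is $\mathbb E[(x^Te)^2N]=O(|e|^2)$. Also $\sum_{s<t}A_s=O(\sqrt t)$ by Cauchy–Schwarz. Hence
$$P_t-\hat P_t=\tilde O(t^{1/2})+O\Big(\sum_{s<t}|e_s|^2\Big).\tag{9}$$

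In particular $P_t/t\to I$, and (4) becomes
$$\mathbb E|e_{t+1}|^2=\Big(1-\frac{2+o(1)}t\Big)|e_t|^2+O(t^{-2}).$$
A nonnegative process converges on the event where the positive parts of its conditional mean increments are summable [14]. Applied to $t^{1-\eta}|e_t|^2$, this gives $e_t=\tilde O(t^{-1/2})$. By (9), $P_t-\hat P_t=\tilde O(t^{1/2})$.

Now $e'=e-Sm$, so (2) and (8) give
$$\Delta(Pe)=-x\varepsilon+(r^2-1)Ne+\tilde O(1/t).$$
The middle term has conditional mean $\tilde O(t^{-3/2})$ and conditional variance $\tilde O(1/t)$. The exact error $\hat e=\theta^\star-\hat\mu$ satisfies $\Delta(\hat P\hat e)=-x\varepsilon$. Thus $P_te_t-\hat P_t\hat e_t=\tilde O(1)$, and
$$\hat P_t(e_t-\hat e_t)=(\hat P_t-P_t)e_t+\tilde O(1)=\tilde O(1).$$
The formula for the divergence between Gaussians now yields
$$D_{\rm KL}(p_t\|q_t)=O\big(|\hat P_t^{-1}P_t-I|^2+t|e_t-\hat e_t|^2\big)=\tilde O(1/t).\qquad∎$$

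## C A trap for elongated covariances

Let $a$ be the largest eigenvalue of $\Sigma$, with unit eigenvector $v$. Define
$$\Pi=vv^T,\qquad b=A-a,\qquad \psi=b/a,\qquad e^\perp=(I-\Pi)e.$$
Also put $\varphi=S^Tv/\sqrt a$ and $R=S^T(I-\Pi)S/b$. Then $G=a\varphi\varphi^T+bR$, where $|\varphi|=1$, $R\succeq0$, $\operatorname{tr}R=1$ and $R\varphi=0$. With $\alpha=\varphi^TW\varphi$ and $\rho=\langle R,W\rangle$,
$$A'=a\alpha+b\rho,\qquad a'\ge v^T\Sigma'v=a\alpha,\qquad b'\le b\rho.\tag{10}$$

Fix a unit vector $\bar v$ and let $\bar\Pi=\bar v\bar v^T$. We consider two settings.

**Setting I:** The rule is unscented, $d\ge3$ and $\gamma=d/2$. The root satisfies
$$\chi^2:=1-\max_jG_{jj}/A\to0\qquad\text{as }\Sigma/A\to\bar\Pi.$$
For the spectral root this holds for every $\bar v$. For the symmetric root, $G=\Sigma$, so it holds for $\bar v=u_i$. For the Cholesky root, $G_{11}=(\Sigma^2)_{11}/\Sigma_{11}$, so it holds for $\bar v=u_1$.

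**Setting II:** The root is spectral. The rule has $k:=\mathbb EZ_1^4>3-2/d$ and $\mathbb EZ_1^2Z_j^2=(d-k)/(d-1)$ for all $j\ge2$. Here $\gamma=d(k-1)/(2d-2)$.

In both settings $\gamma>1$, and as $\Sigma/A\to\bar\Pi$,
$$\langle\varphi\varphi^T,\mathcal T(\varphi\varphi^T)\rangle\to\gamma(d-1)/d,\qquad \langle R,\mathcal T(\varphi\varphi^T)\rangle\to-\gamma/d.\tag{11}$$
In Setting I, this holds because $\varphi$ approaches a coordinate axis and $\mathcal T(u_ju_j^T)=(du_ju_j^T-I)/2$. In Setting II, it holds because $\varphi=\pm u_1$ and $R$ is diagonal.

Let $\tau_*=\gamma/(\gamma-1)$. The affine function $\tau-(\tau-1)\gamma(d-1)/d$ is positive at $1$ and at $\tau_*$. Choose $\tau_*<\bar\tau<\tau^+$ so that it is positive on $[1,\tau^+]$.

**Lemma 4.** *Fix $\underline\tau>\tau_*$ and $\delta>0$. There is $\lambda>0$ such that the following holds for all initial states with*
$$|\Sigma_0/A_0-\bar\Pi|\le\lambda,\qquad \psi_0\tau_0^3\le\lambda,\qquad \Lambda_0\le\lambda,\qquad \kappa+|e_0^\perp|^2\ge\underline\tau .$$

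*(a) In Setting I, with probability at least $1-\delta$, we have $\sup_t|e_t^\perp-e_0^\perp|\le\delta$ and $b_t\to0$.*

*(b) In either setting, suppose also that $\tau_0\le\bar\tau$. Then with probability at least $1-\delta$, the conclusions of (a) hold and $\sup_t\tau_t\le\tau_0+\delta$.*

*Proof.* Constants may depend on the setting, $\underline\tau$ and $\delta$, but not on the initial state. Shrink $\delta$ so that $\bar\tau+\delta\le\tau^+$, and so that $|e^\perp-e_0^\perp|\le\delta$ implies $\tau\ge\tau_*+c$. For a small constant $\delta_0$, let
$$\mathcal U=\{|\Sigma/A-\bar\Pi|\le\delta_0,\ |e^\perp-e_0^\perp|\le\delta\}.$$
In part (b), add the constraint $\tau\le\tau^+$. We may assume $\psi\le1/4$ on $\mathcal U$. Let $T$ be the exit time from $\mathcal U$. We measure time by
$$h_t=\min(\Lambda_t,1),\qquad H_t=\sum_{s<t}h_s.$$
The plan is to show that $\psi_t$ decays exponentially in $H_t$, and that this keeps $\Pi_t$ and $e_t^\perp$ almost fixed.

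**Step 1: drift for small $\Lambda$.** By (10), $\Delta\log\psi\le Y:=\log(\rho/\alpha)$. Lemma 1 gives $|Y|\le C\xi$ and $\mathbb EY=\langle R-\varphi\varphi^T,\Gamma\rangle+O(\Lambda^2)$.

Put $J=\tau+2(v^Te)^2\in[\tau,3\tau]$. Since $f=\sqrt a(v^Te)\varphi+O(\sqrt{b\tau})$,
$$\Gamma=-AJ\varphi\varphi^T+A(J-1)\mathcal T(\varphi\varphi^T)+O(\sqrt\psi\,\Lambda).$$
By (11),
$$\mathbb EY=-A\big(\gamma(J-1)-J\big)+o(1)\Lambda+O(\Lambda^2),$$
where $o(1)$ vanishes with $\delta_0$. On $\mathcal U$ we have $\gamma(J-1)-J\ge\gamma(\tau-1)-\tau\ge c\tau$. So for small $\delta_0$, there are $c_1>0$ and $\lambda_0\in(0,1]$ with
$$\mathbb EY\le-c_1h\qquad\text{on }\mathcal U\cap\{\Lambda\le\lambda_0\}.\tag{12}$$

**Step 2: drift for all $\Lambda$ in Setting I.** Let $\Phi=\log A+(d-1)\log b$. We claim that on $\mathcal U$ there is a variable $Y^*\ge\Delta\Phi$ with
$$\mathbb EY^*\le-ch,\qquad \mathbb E(Y^*)^2\le Ch.\tag{13}$$

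By (3), $\Delta\Phi\le\log(A'/A)+(d-1)\log d\le d\log d$. By Lemma 2(ii), $Y^*=\max(\Delta\Phi,-1)$ therefore works when $\Lambda$ exceeds a constant $L_0$. This constant does not depend on $\delta_0$.

For $\Lambda\le L_0$, take $Y^*=\Delta\Phi$, which is $O(\xi)$ by (3). Relabel the columns so that $G_{11}$ is the largest diagonal entry. Then $\psi=O(\chi^2)$, $|\varphi\varphi^T-u_1u_1^T|=O(\chi)$ and $R_{11}=O(\chi^2)$. The matrix $Q$ is diagonal. Writing $n_j=\cosh(\sqrt d\,rp_j)\exp(-dp_j^2/2)$, we have
$$Q_{jj}=\frac{d\,n_j}{\sum_in_i},\qquad m_1=\frac{\sqrt d\,\sinh(\sqrt d\,rp_1)\exp(-dp_1^2/2)}{\sum_in_i}.$$
For $j\ge2$ we have $p_j^2\le\chi^2A|x|^2$, so $|\log n_j|\le C\chi^2\xi$. These $Q_{jj}$ are therefore within $O(\chi^2\xi)$ of their average $(d-Q_{11})/(d-1)$. Using (3),
$$\alpha=Q_{11}-m_1^2+O(\chi\xi),\qquad \rho\le\langle R,Q\rangle=\frac{d-Q_{11}}{d-1}+O(\chi\xi).$$
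Then (10) and $\log s\le s-1$ give
$$\Delta\Phi\le(\alpha-1)+(d-1)(\rho-1)+\psi|\rho-\alpha|\le-m_1^2+C\chi\xi.$$

We have $\mathbb E[r^2p_1^2]\ge\tau G_{11}\ge\Lambda/2$ and $r^2p_1^2\le\Lambda\zeta^2$. So $\mathbb E[r^2p_1^2;\zeta\le\zeta_*]\ge\Lambda/4$ for some constant $\zeta_*$. On that event $|m_1|\ge c|rp_1|$, because $\Lambda\le L_0$. Thus $\mathbb Em_1^2\ge c\Lambda$. Taking $\delta_0$ small proves (13).

**Step 3: a good event.** Let $F=A^3(\tau+A)^3\ge\Lambda^3$. We have $A'\le dA$ and
$$\tau'+A'=\sum_iw_i\tau_{(i)}\le2d(\tau+A).$$
By Lemma 2(ii), $\mathbb EF'\le F/2$ for large $\Lambda$. For the remaining states, $F'\le Ch$. So $\mathbb EF'\le F/2+Ch$ everywhere.

Divide by the predictable quantity $(1+H_{t+1})^2$ and sum over $t$. Since $\sum_th_t/(1+H_t)^2\le2$ and $F_0\le8$, we get $\mathbb E\sum_tF_t/(1+H_t)^2\le C$. Also $\mathbb E(\xi+\xi^3)\le C(h+F)$. Hence, for a large constant $L$, with probability at least $1-\delta/3$,
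$$\sum_t\frac{\xi_t+\xi_t^3}{(1+H_t)^2}\le L.\tag{14}$$
Since $\Delta\tau=O(\xi)$, this implies
$$\xi_t\le C_L(1+H_t)^{2/3},\qquad \tau_{t+1}\le C_L\tau_0(1+H_t)^2.\tag{15}$$

We also use the Dubins–Savage inequality [15]. For a martingale $X_t$ started at zero, with summed conditional variances $V_t$, and for $L,\eta>0$, it states that
$$\mathbb P(\exists t:\ X_t\ge L+\eta V_t)\le(1+L\eta)^{-1}.$$
Fix $\eta>0$ and enlarge $L$. With probability at least $1-\delta/3$, for all $t\le T$,
$$\Big|\sum_{s<t}\mathbf 1\{\Lambda_s\le\lambda_0\}(Y_s-\mathbb E_sY_s)\Big|\le\eta H_t+L,\tag{16}$$
where $\mathbb E_s$ conditions on time $s$.

In part (a), the same inequality and (13) give a constant $c_2>0$, independent of $\eta$, such that with probability at least $1-\delta/3$,
$$\Phi_t\le\Phi_0-c_2H_t+L\qquad\text{for all }t\le T.\tag{17}$$
In part (b), condition (ii) of Lemma 3 holds on $\mathcal U$, by (5), (11) and the choice of $\tau^+$. For small $\lambda$, we obtain instead, with probability at least $1-\delta/3$,
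$$\Lambda_t\le\lambda_0\ \text{ for }t<T,\qquad \tau_t\le\tau_0+\delta\ \text{ for }t\le T.\tag{18}$$
Choose $\eta\le c_1/4$, and in part (a) also $\eta\le c_2/(4d)$. From now on assume (14), (16), and either (17) or (18).

**Step 4: decay of $\psi$.** We claim that
$$\psi_t\le C_L\psi_0\tau_0^2\exp(-cH_t)\qquad\text{for }t\le T.\tag{19}$$
If $\Lambda_s\le\lambda_0$ for all $s<t$, this follows from (12) and (16). That covers part (b).

Otherwise, let $s<t$ be the last index with $\Lambda_s>\lambda_0$, so that $A_s>\lambda_0/\tau_s$. Note that $(d-1)\log(b/A)=\Phi-d\log A$. Also $\Phi_0\le(d-1)\log\psi_0$, since $A_0\le1$. So (17) gives
$$\log\psi_s\le\log\psi_0-c_2H_s/d+2\log\tau_s+C_L.$$
The next step adds at most $C\xi_s$ to $\log\psi$. By (12) and (16), the steps from $s+1$ to $t$ add at most $-c_1(H_t-H_{s+1})+2\eta H_t+2L$.

We have $H_{s+1}\le H_s+1$. By (15), both $\xi_s$ and $\log(\tau_s/\tau_0)$ are bounded by fixed sublinear functions of $H_t$. Summing the three contributions proves (19).

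**Step 5: the filter cannot leave.** Since $(I-\Pi)S\varphi=0$,
$$|(I-\Pi)\Sigma'v|=\sqrt a\,|(I-\Pi)S(W-I)\varphi|\le C\sqrt{ab}\,\xi.$$
Project $\Sigma'v'=a'v'$ onto the complement of $v$ and use (10). This gives
$$(a\alpha-b\rho)\,|(I-\Pi)v'|\le C\sqrt{ab}\,\xi.$$
If $\psi\rho\le\alpha/2$, it follows that $|\Pi'-\Pi|\le C\sqrt\psi\,\xi\exp(C\xi)$. If not, (3) gives $\psi\exp(C\xi)\ge1/2$ and so $\xi\ge c$. The same bound then holds trivially.

Also $|(I-\Pi)Sm|\le\sqrt b\,|m|\le C\sqrt\psi\,\xi$. Since $\Delta e^\perp=-(\Delta\Pi)e'-(I-\Pi)Sm$, we obtain
$$|\Delta\Pi|+|\Delta e^\perp|\le C\sqrt{\psi\tau'}\;\xi\exp(C\xi).$$
By (15), (19) and (14), the sum of these increments over $t<T$ is at most
$$C_L\sqrt{\psi_0\tau_0^3}\,\sum_t\xi_t(1+H_t)\exp\big\{-cH_t/2+C_L(1+H_t)^{2/3}\big\}\le C_L\sqrt\lambda.$$
Moreover, $|\Sigma_t/A_t-\Pi_t|\le C\psi_t\le C_L\lambda$ for $t\le T$. So for small $\lambda$, the state at a finite exit time would still lie in $\mathcal U$. In part (b), the constraint on $\tau$ holds by (18). Hence $T=\infty$.

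Finally, $H_t\to\infty$. Otherwise (14) gives $\sum\xi_t<\infty$, so $\log A_t$ converges, which contradicts $A_t\le\xi_t\to0$. Thus $b_t\le\psi_t\xi_t\to0$ by (15) and (19). ∎

On the event of Lemma 4, $|\mu_t-\theta^\star|\ge|e_0^\perp|-\delta$ for all $t$. Suppose that this bound is positive. Since $\hat\mu_t\to\theta^\star$ almost surely,
$$D_{\rm KL}(p_t\|q_t)\ge\tfrac12(\hat\mu_t-\mu_t)^T\Sigma_t^{-1}(\hat\mu_t-\mu_t)\ge\frac{|(I-\Pi_t)(\hat\mu_t-\mu_t)|^2}{2b_t}\to\infty.\tag{20}$$

## D Proofs of Theorems 2, 3 and 4

**Lemma 5.** *Fix any rule and roots, any $\bar\mu$, and $0\prec\bar\Sigma\prec\Sigma_0$. The filter enters every neighborhood of $(\bar\mu,\bar\Sigma)$ with positive probability.*

*Proof.* Let $\Sigma$ range over a compact set of positive definite matrices. If $|x|=O(\eta)$ and $|r-1|=O(\eta^2)$, then (2) holds with $\xi=O(\eta^2)$. So for every root,
$$\Delta\mu=\Sigma x+O(\eta^3),\qquad \Delta(\Sigma^{-1})=xx^T+O(\eta^4).$$
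Write $\bar\Sigma^{-1}-\Sigma_0^{-1}=\sum_{j=1}^dg_jg_j^T$. For each $j$, supply $n$ observations with $(x,r)$ within $n^{-2}$ of $(g_j/\sqrt n,1)$. This leads to a state with $\Sigma=\bar\Sigma+O(1/n)$ and $|\mu|=O(\sqrt n)$.

From that state, supply $n'$ observations with $(x,r)$ within $n'^{-2}$ of $(\Sigma^{-1}(\bar\mu-\mu)/n',1)$. For fixed $n$, these change the covariance by $O(1/n')$ and bring the mean within $O(1/n')$ of $\bar\mu$. Given the past, $(x,r)$ has a strictly positive density. So the whole sequence has positive probability. ∎

**Proof of Theorem 2.** All three standard roots satisfy Setting I with $\bar v=u_1$, and $\tau_*=d/(d-2)$. Choose $\beta_0>0$ with $\kappa+\beta_0^2>\tau_*$, and take
$$\bar\mu=\theta^\star-\beta_0u_2,\qquad \bar\Sigma=\operatorname{diag}(s,s^2,\dots,s^2).$$
For small $s>0$, we have $\bar\Sigma\prec\Sigma_0$, and a neighborhood of $(\bar\mu,\bar\Sigma)$ satisfies the hypotheses of Lemma 4. By Lemma 5, the filter enters that neighborhood with positive probability. Restart it there.

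For (a), take $\beta_0>\beta$ and apply Lemma 4(a) and (20) with small $\delta$. For (b), take $\kappa+\beta_0^2<\min(\bar\tau,\tau_*+\eta)$ and apply Lemma 4(b). ∎

**Proof of Theorem 3.** (a) Some node has weight at least $1/M$, and so does its antipode. Rotate this pair onto the first axis. Then $k=\mathbb EZ_1^4\ge2d^2/M\ge3$.

The matrix $(\mathbb EZ_1^2Z_iZ_j)_{i,j\ge2}$ has trace $d-k$. Every real symmetric matrix has constant diagonal in some orthonormal basis. So a further rotation, fixing $u_1$, puts the rule in Setting II. Rotating the rule by $U$ is the same as multiplying the root by $U$ on the right.

Now argue as for Theorem 2, with $\tau_*<1+\beta_0^2<\bar\tau$, using Lemma 4(b) and (20).

(b) By Theorem 1, it suffices to exhibit a small isotropic rule. We use the known construction of cubature from codes [16, 17, 18]. Take a field with $2^l$ elements, $d<2^l\le2d$, and distinct nonzero elements $a_1,\dots,a_d$. Let
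$$X_j=\epsilon\,(-1)^{\operatorname{Tr}(ga_j+g'a_j^3)},$$
where the sign $\epsilon$ and the field elements $g,g'$ are independent and uniform. Any four of the vectors $(a_j,a_j^3)$ are linearly independent over $\mathbb F_2$, by the BCH bound. So the $X_j$ are four-wise independent uniform signs. The vector $X$ is symmetric and takes at most $8d^2$ values.

Let $Z$ follow the unscented rule with probability $2/(d+2)$, and equal $X$ otherwise. Then $\mathbb EZ_j^4=3d/(d+2)$ and $\mathbb EZ_i^2Z_j^2=d/(d+2)$ for $i\ne j$. All other fourth moments vanish. The rule is therefore isotropic. ∎

**Proof of Theorem 4.** Fix the first observation. Almost surely, $r\ne0$ and the coordinates of $x$ have distinct nonzero absolute values. Neither $r$ nor $x$ depends on $\sigma$. The unnormalized log weights on axis $j$ are
$$\pm\sqrt d\,\sigma rx_j-d\sigma^2x_j^2/2.$$
Let $i$ minimize $|x_j|$. As $\sigma\to\infty$, the nodes off axis $i$ have total weight $\exp(-\Theta(\sigma^2))$. The lighter node on axis $i$ has weight $\exp(-\Theta(\sigma))$. The implied constants depend on the observation.

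The identity $\Sigma_1=\sum_{j<l}w_jw_l(\theta_j-\theta_l)(\theta_j-\theta_l)^T$ now gives
$$A_1=\exp(-\Theta(\sigma)),\qquad \psi_1+|\Sigma_1/A_1-u_iu_i^T|\le\exp(-c\sigma^2).$$
Since $\tau_1=O(\sigma^2)$, it follows that $\Lambda_1\to0$, $\psi_1\tau_1^3\to0$ and $e_1^\perp\to(I-u_iu_i^T)e_0$. The last vector has length at least $\beta$.

So for large $\sigma$, Lemma 4(a) applies from time 1 with $\bar v=u_i$ and an arbitrarily small failure probability. The spectral and symmetric roots satisfy Setting I for every $i$. The Cholesky root satisfies it for $i=1$, which has probability $1/d$. Fatou's lemma completes the proof. ∎
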